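# Early Stopping of AdaBoost for General Base Classes: Necessary and Sufficient Conditions for Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaBoost is Bayes consistent when it is stopped after $n^{1-\epsilon}$ rounds, where $n$ is the sample size. Bartlett and Traskin asked what happens between this number and $n^2\log n$. We show that the admissible number of rounds $t$ is governed by one quantity: the number of points that weighted votes can shatter with margin about $1/\sqrt t$. For every base class, AdaBoost is consistent uniformly over the marginal distribution if and only if this number is $o(n)$. For every VC class, the same quantity, evaluated on random samples, locates the threshold for universal consistency throughout the range $t=o(n^2)$. For linear classifiers in $\mathbb R^d$, $d\ge2$, AdaBoost is universally consistent if and only if $t\to\infty$ and $t=o(n^{1+1/d})$.

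## I. Introduction

AdaBoost [1] builds a classifier by adding weak learners one at a time so as to decrease the empirical exponential loss. It has no penalty and no bound on its step sizes, so the number of rounds is its only means of regularization.

Consistency was first proved for variants with an $\ell^1$ constraint or penalty [2], [3], or with restricted steps [4]. For AdaBoost itself, Jiang [5] showed that some iterate is consistent. Bartlett and Traskin [6], building on [7], proved that $n^{1-\epsilon}$ rounds suffice for every VC class with a rich enough span. The later analyses in [8, Ch. 12] and [9] also stop after $n^a$ rounds with $a<1$.

In the other direction, AdaBoost with linear classifiers separates the sample after $O(n^2\log n)$ rounds [10], [11]. The behavior between these two limits was left open in [6]. There are two difficulties. First, after $n$ rounds, counting the selected weak learners no longer controls the sample error. Second, a classifier may fit noisy labels and still be consistent, so failure of uniform convergence does not by itself prove inconsistency.

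This paper addresses both difficulties for general base classes. Our contributions are as follows.

- *Uniform consistency:* We give a necessary and sufficient condition for every base class and every diverging schedule.
- *Universal consistency:* For every VC class and every regular subquadratic schedule, we give a sufficient condition and a necessary condition that differ only at the level of constant factors in the number of rounds. The main step turns the ability to fit noise under some marginal into one fixed distribution on which AdaBoost fails.
- *Explicit stopping times:* We close the gap of [6] exactly for linear classifiers. We also identify the schedules that work for all VC classes at once.

The quantity in our conditions is the $\gamma$-VC dimension of Alon, Gonen, Hazan and Moran [12]. Da Cunha, Larsen and Zou [13] recently related it to the sample complexity of weak-to-strong learning. Those works assume weak learnability, whereas we allow noisy labels.

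Section II describes the algorithm, Section III states the results, Section IV gives the proofs, and Section V concludes.

## II. AdaBoost and Margin Shattering

### A. AdaBoost

Let $X$ be a Polish space and let $D=\{(x_i,y_i)\}_{i=1}^n\subset X\times\{-1,1\}$. The following assumption is in force throughout.

**Assumption 1.** *The base class $\mathcal H$ consists of Borel functions $X\to\{-1,1\}$, contains the constants, and is closed under negation. It has a countable subclass $\mathcal H_0$ such that each $h\in\mathcal H$ is a pointwise limit of a sequence in $\mathcal H_0$.*

The last requirement is a standard measurability condition. It implies that $\mathcal H$ and $\mathcal H_0$ have the same traces on finite sets.

Put $\mathcal E_D(f)=\frac1n\sum_i e^{-y_if(x_i)}$. Starting from $f_0=0$, AdaBoost forms the probability weights $w_s(i)\propto e^{-y_if_s(x_i)}$ and sets
$$
e_s=\max_{h\in\mathcal H}\sum_i w_s(i)y_ih(x_i),\qquad \alpha_s=\operatorname{artanh}e_s,\qquad f_{s+1}=f_s+\alpha_sh_s .
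$$
Here $h_s$ is a maximizer, chosen by an arbitrary measurable rule. If $e_0=1$, the algorithm returns $h_0$. Otherwise $e_s<1$ for all $s$. Under the *schedule* $(t_n)$, the output is $\operatorname{sgn}f_{t_n}$, with $\operatorname{sgn}0=1$.

### B. Margin shattering

Let $\mathcal F_\lambda=\lambda\operatorname{conv}\mathcal H$. A finite set $A\subset X$ is *$\lambda$-shattered* if for each $\sigma\in\{-1,1\}^A$ some $f\in\mathcal F_\lambda$ satisfies $\sigma f\ge1$ on $A$. In that case the support function of the polytope $\mathcal F_\lambda|_A$ dominates the $\ell^1$ norm, so
$$
[-1,1]^A\subset\mathcal F_\lambda|_A. \tag{1}
$$

Let $V(\lambda)$ be the supremum of the sizes of $\lambda$-shattered sets. This is the $\gamma$-VC dimension of [12] with $\gamma=1/\lambda$. Let $V_n(\lambda,\mu)$ be the expected size of the largest $\lambda$-shattered subset of $n$ independent points drawn from $\mu$.

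## III. Consistency Analysis

The sample is drawn independently from a distribution $\rho$ with marginal $\mu$. Write $\operatorname{exc}(f)$ for the misclassification error of $\operatorname{sgn}f$ minus the Bayes error. Let $\mathcal E(f)=\mathbb Ee^{-yf(x)}$, and let $\mathcal E^*$ be its infimum over measurable $f$.

Let $\mathcal M_B$ be the set of distributions with an arbitrary marginal and with $\mathbb P[y=1|x]=1/(1+e^{-2u(x)})$ for some $u\in\mathcal F_B$. A schedule is *uniformly consistent* if $\sup_{\rho\in\mathcal M_B}\mathbb E\operatorname{exc}(f_{t_n})\to0$ for every $B$.

**Theorem 1.** *A schedule $t_n\to\infty$ is uniformly consistent if and only if $V(c\sqrt{t_n})=o(n)$ for every $c>0$.*

A schedule is *universally consistent* if $\mathbb E\operatorname{exc}(f_{t_n})\to0$ for each fixed $\rho$. The worst-case quantity $V$ is not the right one for this notion, because a fixed distribution may put almost no mass on the large shattered sets. For the positive result we use the denseness condition of [6].

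**Assumption 2.** *For every $\rho$, $\inf_{f\in\operatorname{span}\mathcal H}\mathcal E(f)=\mathcal E^*$.*

Call a schedule *regular* if $\sup\{t_n/t_m:m\le n\le2m\}<\infty$. Powers of $n$ with logarithmic factors are regular.

**Theorem 2.** *Let $t_n\to\infty$.*

*(a) Suppose that Assumption 2 holds and that $V_n(c\sqrt{t_n},\mu)=o(n)$ for every $c>0$. Then $\operatorname{exc}(f_{t_n})\to0$ almost surely for every $\rho$ with marginal $\mu$.*

*(b) Let $\mathcal H$ be a VC class, and let $t_n=o(n^2)$ be regular. Suppose that $\limsup V_n(\lambda_n,\mu)/n>0$ for some $\mu$ and some $\lambda_n=o(\sqrt{t_n})$. Then there is a fixed distribution for which $\limsup\mathbb E\operatorname{exc}(f_{t_n})>0$. Its labels are independent of $x$ and equal $-1$ with probability $1/3$.*

Part (b) says that, even if fitting the noise is harmless under $\mu$, it is harmful under another marginal. The two parts combine into a characterization.

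**Corollary 1.** *Let $\mathcal H$ be a VC class satisfying Assumption 2, and let $T_n\to\infty$ be regular with $T_n=O(n^2)$. The following are equivalent.*

1. *Every schedule $t_n\to\infty$ with $t_n=o(T_n)$ is universally consistent.*
2. *$V_n(\lambda_n,\mu)=o(n)$ for every $\mu$ and every $\lambda_n=o(\sqrt{T_n})$.*

*Moreover, let $a^*=\sup\{a\le2:V_n(n^{a/2},\mu)=o(n)\text{ for all }\mu\}$. The schedule $\lceil n^a\rceil$ is universally consistent for $0<a<a^*$, and is not for $a^*<a<2$.*

For a general class, Theorem 2 does not decide schedules within a constant factor of the threshold, and part (b) stops short of $n^2$. For linear classifiers, the example in the question of [6], we decide every schedule.

**Theorem 3.** *Let $d\ge2$ and $\mathcal H=\{\pm\operatorname{sgn}(\langle w,\cdot\rangle-b):w\in\mathbb R^d,\ b\in\mathbb R\}$. A schedule is universally consistent if and only if*
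$$
t_n\to\infty\quad\text{and}\quad t_n=o(n^{1+1/d}).
$$
*If the second condition fails, AdaBoost is inconsistent for a distribution whose marginal is uniform on $[0,1]^d$.*

**Corollary 2.** *Suppose that $\mathcal H$ satisfies Assumption 2 and has VC dimension at most $v$, where $v\ge2$. Then every schedule $t_n\to\infty$ with $t_n=o(n^{1+1/v})$ is universally consistent. A schedule is universally consistent for all VC classes satisfying Assumption 2 if and only if $t_n\to\infty$ and $t_n\le n^{1+o(1)}$.*

## IV. Proofs

The lower bounds use the distribution $\rho_{\mu,p}$ that has marginal $\mu$ and independent labels equal to $-1$ with probability $p<1/2$. Under this distribution,
$$
\operatorname{exc}(f)=(1-2p)\,\mu(f<0). \tag{2}
$$

### A. Numerical convergence at the scale $\sqrt t$

Put $\Lambda(f)=-\log\mathcal E_D(f)$, $\Lambda_s=\Lambda(f_s)$ and $\delta_s=\Lambda_{s+1}-\Lambda_s$. Since $\tanh$ is concave on $[0,\infty)$,
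$$
\delta_s=\log\cosh\alpha_s\ge\alpha_se_s/2\ge e_s^2/2. \tag{3}
$$
As $\tanh\alpha\ge\alpha/(1+\alpha)$, this gives $\alpha_s\le2\delta_s+\sqrt{2\delta_s}$. Hence, for $a<b\le t$,
$$
f_b-f_a\in\mathcal F_{2\Lambda_t+\sqrt{2\Lambda_t(b-a)}}. \tag{4}
$$
The functional $\Lambda$ is concave, with gradient $(w_s(i)y_i)_i$ at $f_s$. Therefore
$$
\Lambda(u)\le\Lambda_s+\lambda e_s\qquad\text{whenever }u-f_s\in\mathcal F_\lambda. \tag{5}
$$

For $M\ge1$, define $f_t^M=\min\{1,M/\Lambda_t\}f_t$, which has the same sign as $f_t$. By (4) and concavity,
$$
f_t^M\in\mathcal F_{4M\sqrt t},\qquad \Lambda(f_t^M)\ge\min\{\Lambda_t,M\}. \tag{6}
$$
When $e_0=1$, we set $\Lambda_t=\infty$ and $f_t^M=Mh_0$, so that (6) still holds.

The next lemma adapts the harmonic sum argument of [6], [7]. Running that argument backwards in time also controls perturbations of the last iterate.

**Lemma 1.** *(i) For $M\ge1$ and $\Delta>0$ there is $K$ with the following property. If $\Lambda_t\le M$, $\lambda\ge1$, $u\in\mathcal F_\lambda$ and $t\ge K\lambda^2$, then*
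$$
\max\{\Lambda(u),\Lambda(f_t+u)\}\le\Lambda_t+\Delta .
$$
*(ii) If $u\in\mathcal F_{c\sqrt t}$ and $\Lambda(u)\ge2\Delta$ with $0<\Delta\le1$, then $\Lambda_t\ge\Delta^2/(2(c+4)^2)$.*

*Proof.* (i) If $\Lambda(u)>\Lambda_t+\Delta$, then (4) and (5) give $e_s\ge\Delta/(\lambda+4M\sqrt{s+1})$ for all $s<t$. If $\Lambda(f_t+u)>\Lambda_t+\Delta$, they give the same bound with $t-s$ in place of $s+1$. In either case, by (3),
$$
2M\ge\sum_{s<t}e_s^2\ge\frac{\Delta^2}{25M^2}\sum_{\lambda^2\le j\le t}\frac1j\ge\frac{\Delta^2}{25M^2}\log\frac K2 .
$$
This is impossible for large $K$.

(ii) We may assume $\Lambda_t<\Delta$. Then (4) and (5) give $e_s\ge\Delta/((c+4)\sqrt t)$ for all $s<t$. Sum (3) over $s$. ∎

When the labels are nearly balanced, even a small decrease of the loss forces many negative predictions on the sample.

**Lemma 2.** *For each $\Gamma\in(0,1]$ there are $\kappa>0$, $q\in(0,1/4)$ and $T$ with the following property. If $t\ge T$, $\Lambda_t\ge\Gamma$, and at least $(1/2-q)n$ labels are $-1$, then $f_t^3(x_i)\le-\kappa$ for at least $qn$ indices.*

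*Proof.* We claim that
$$
\frac1n\sum_{y_i=-1}e^{f_t^3(x_i)}\le\frac12e^{-\Gamma/2}. \tag{7}
$$
If $\Lambda_t\ge3$, this follows from (6). Otherwise $f_t^3=f_t$, and the left side is $we^{-\Lambda_t}$, where $w=\sum_{y_i=-1}w_t(i)$.

Suppose that $w>\bar w:=e^{\Gamma/2}/2$, and let $b=\frac12\log(\bar w/(1-\bar w))>0$. Then
$$
\frac{\mathcal E_D(f_t-b)}{\mathcal E_D(f_t)}=we^{-b}+(1-w)e^b\le2\sqrt{\bar w(1-\bar w)}<1 .
$$
For large $T$ this contradicts Lemma 1(i) with $u=-b$. Thus (7) holds.

Take $\kappa=\Gamma/4$ and $q=(1-e^{-\Gamma/4})/4$. By (7), at most $(1/2-2q)n$ negative examples have $f_t^3(x_i)>-\kappa$. ∎

### B. Sample error and the sufficient conditions

We analyze the estimator through its truncation, as in [8], [14], [15]. Let $\pi_M$ denote truncation to $[-M,M]$, and set
$$
G_n=\sup\{\mathcal E(\pi_Mf)-\mathcal E_D(\pi_Mf):f\in\mathcal F_{4M\sqrt{t_n}}\}.
$$

We use a theorem of Mendelson and Vershynin [16]. For a class of functions bounded by $1$, any probability measure and $0<\tau<1$, the $L^2$ covering number at radius $\tau$ is at most $(2/\tau)^{C\operatorname{vc}(c_0\tau)}$. Here $C$ and $c_0$ are absolute constants. The number $\operatorname{vc}(\eta)$ is the largest size of a set on which, for some level function $s$, every pattern of the alternatives $f\ge s+\eta$ and $f\le s$ is realized.

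Apply this to $M^{-1}\pi_M\mathcal F_{4M\sqrt{t_n}}$ restricted to the sample. If $f$ and $f'$ realize opposite patterns, then $(f-f')/2$ has the corresponding signs with margin $c_0\tau M/2$. So the sets in question are $8\sqrt{t_n}/(c_0\tau)$-shattered. Symmetrization, the finite class bound for Rademacher averages and Jensen's inequality yield
$$
\mathbb EG_n\le2e^M\left(\tau M+\sqrt{\frac{2C\log(2/\tau)}n\,V_n\Big(\frac{8\sqrt{t_n}}{c_0\tau},\mu\Big)}\right). \tag{8}
$$

*Proof of Theorem 2(a) and of sufficiency in Theorem 1.* Fix $B,M\ge1$, $\Delta>0$ and $u\in\mathcal F_B$. If $\Lambda_{t_n}\ge M$, then $\mathcal E_D(f_{t_n}^M)\le e^{-M}$ by (6). Otherwise, Lemma 1(i) gives $\mathcal E_D(f_{t_n}^M)\le e^\Delta\mathcal E_D(u)$ once $t_n\ge KB^2$. Truncation adds at most $e^{-M}$ to the loss, so
$$
\mathcal E(\pi_Mf^M_{t_n})\le e^\Delta\mathcal E_D(u)+2e^{-M}+G_n. \tag{9}
$$
The comparison inequality of [17] gives
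$$
\operatorname{exc}(f_{t_n})^2\le2\big(\mathcal E(\pi_Mf^M_{t_n})-\mathcal E^*\big).
$$

Under the hypothesis of Theorem 2(a), (8) shows that $\mathbb EG_n\to0$. McDiarmid's inequality and the Borel–Cantelli lemma then give $G_n\to0$ almost surely. Also $\mathcal E_D(u)\to\mathcal E(u)$ almost surely. It remains to let $\Delta\to0$, $M\to\infty$ and $\mathcal E(u)\to\mathcal E^*$.

For Theorem 1, take the function $u$ that defines $\rho\in\mathcal M_B$. Then $\mathbb E\mathcal E_D(u)=\mathcal E^*\le1$. Since $V_n\le V$, (8) gives $\mathbb EG_n\to0$ uniformly in $\rho$. Take expectations in (9) and conclude in the same way. ∎

We also record a bound on $V$ observed in [12]. Suppose that $\mathcal H$ has $O(m^v)$ traces on any $m$ points, where $v>1$. Matoušek's theorem [18] provides, on any $m$-point set $A$, signs $\sigma$ with
$$
\sup_{h\in\mathcal H}\Big|\sum_{a\in A}\sigma(a)h(a)\Big|=O(m^{1/2-1/(2v)}).
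$$
If $A$ is $\lambda$-shattered, the left side is at least $m/\lambda$. Hence
$$
V(\lambda)=O(\lambda^{2v/(v+1)}). \tag{10}
$$

### C. Necessity in Theorem 1

Suppose that $V(c\sqrt{t_n})\ge\beta n$ along a subsequence, where $0<\beta\le1$. Let $\mu_n$ be uniform on a $c\sqrt{t_n}$-shattered set $A$ of size $\lceil\beta n\rceil$. The fraction of sample points that occur exactly once tends to $e^{-1/\beta}$ in probability.

By (1), some $u\in\mathcal F_{c\sqrt{t_n}}$ equals $y_i$ at these points and vanishes on the rest of $A$. Thus, with probability tending to one, $\Lambda(u)\ge e^{-1/\beta}/2$ whatever the labels are. Lemma 1(ii) gives $\Lambda_{t_n}\ge\Gamma$, where $\Gamma\in(0,1]$ depends only on $c$ and $\beta$.

Take $q$ from Lemma 2 and put $p=(1-q)/2$. Then $\rho_{\mu_n,p}\in\mathcal M_1$. With probability tending to one, $f_{t_n}(x_i)<0$ for at least $qn$ indices.

Let $N_a$ be the multiplicity of $a$ in the sample. Since $\mathbb E\sum_aN_a^2\le2n/\beta$, we have $\sum_aN_a^2\le8n/\beta$ with probability at least $3/4$. On both events, the Cauchy–Schwarz inequality shows that $f_{t_n}$ is negative on at least $q^2\beta n/8$ points of $A$. By (2), the expected excess error is bounded away from zero along the subsequence. ∎

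### D. One distribution for infinitely many sample sizes

We now prove Theorem 2(b). The idea is to replace the points of a shattered set by tiny cells, and to repeat this inside the cells. The limiting marginal looks like a shattered set at infinitely many scales.

Let $v$ be the VC dimension of $\mathcal H$, and put $r=2(v+1)$. Call a subset of an $n$-point sample from $\mu$ *admissible* if it is $\lambda_n$-shattered. By hypothesis there is $\beta\in(0,1]$ such that the probability of an admissible set of size at least $\beta n$ does not tend to zero.

**Step 1: admissible sets can be spread over a fixed region.** Consider the finitely additive functions $\nu$ from the Borel sets to $[0,1]$ with $\nu(X)\ge\beta$. They form a compact space under pointwise convergence. For a finite set $A$, write $\nu_A(U)=|A\cap U|/n$.

Some $\nu^*$ in this space has the following property. For each of its basic neighborhoods $O$,
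$$
\limsup_n\mathbb P[\nu_A\in O\text{ for some admissible }A]>0 .
$$
Otherwise a finite subcover would contradict the choice of $\beta$. The law of large numbers forces $\nu^*\le\mu$. Hence $\nu^*$ is a measure, and its density with respect to $\mu$ is at least $\beta/2$ on a set of positive measure.

List $\mathcal H_0$ together with the indicators of a countable base of $X$. By Lusin's theorem, the set just found contains a compact $S$ with $\mu(S)>0$ on which all the listed functions are continuous. Let $\mathcal P_l$ be the partition of $S$ generated by the first $l$ of them, and let $\mathcal P_l(x)$ be the cell containing $x$. The cells are both open and closed in $S$, and they form a base of $S$. For each $l$,
$$
\limsup_n\mathbb P\big[\exists\text{ admissible }A:\ |A\cap U|\ge\beta n\mu(U)/4\ \text{ for all }U\in\mathcal P_l\big]>0. \tag{11}
$$

**Step 2: a weak learner rarely cuts $v+1$ small cells.** Draw a cell $U\in\mathcal P_l$ with probability $\mu(U|S)$, and then draw two independent points $x,x'$ from $\mu(\cdot|U)$. Say that $h$ *separates* the pair if $h(x)\ne h(x')$. Let $p_l$ be the probability that $v+1$ independent pairs are all separated by a common $h\in\mathcal H_0$. We show that
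$$
p_l\to0. \tag{12}
$$

Let $\eta_l$ be the supremum over $h\in\mathcal H_0$ of the probability that $h$ separates one pair. A VC class is totally bounded in $L^1(\mu)$, and each member of $\mathcal H_0$ is constant on the cells of $\mathcal P_l$ for large $l$. Thus $\eta_l\to0$.

Now draw $N+v+1$ pairs. With probability at least $p_l(1-N\eta_l)$, some $h$ separates exactly the first $v+1$ of them. By Sauer's lemma, at most $(2N+2v+3)^v$ index sets occur as the set of pairs separated by some $h$. Exchangeability gives
$$
p_l(1-N\eta_l)\le(2N+2v+3)^v\Big/\binom{N+v+1}{v+1}.
$$
Letting $l\to\infty$ and then $N\to\infty$ proves (12).

**Step 3: refining a measure.** Call a probability measure *simple* if it has a $\mu$-density that vanishes off $S$ and is constant on the cells of some $\mathcal P_l$. Given disjoint cells $U_1,\dots,U_m$, let $E\subset S^r$ consist of the $(v+1)$-tuples of pairs such that:

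- each pair lies in one of the $U_j$;
- different pairs lie in different $U_j$;
- some $h\in\mathcal H_0$ separates all the pairs.

The set $E$ is open in $S^r$.

**Lemma 3.** *Let $\nu$ be simple, let $\mathcal O$ be a finite family of open subsets of $S^r$, and let $\tau>0$. There are $m\ge1/\tau$ and disjoint cells $U_1,\dots,U_m$ of positive $\mu$-measure such that the simple measure $\bar\nu=\frac1m\sum_j\mu(\cdot|U_j)$ satisfies the following.*

*(a) $\bar\nu^r(O)\le\nu^r(O)+\tau$ for every $O\in\mathcal O$.*

*(b) Every $[-1,1]$-valued function that is constant on each $U_j$ agrees on $\bigcup_jU_j$ with a member of $\mathcal F_{\tau\sqrt{t_m}}$.*

*(c) $\bar\nu^r(E)<m^{-1}(2m)^{-r}$.*

*Proof.* Put $\theta=\beta/(8\|d\nu/d\mu\|_\infty)$ and $m=\lfloor\theta n\rfloor$. For $O\in\mathcal O$, let $O'$ be the union of the products of cells of $\mathcal P_{l_0}$ that lie in $O$. Fix $l_0$ so large that $d\nu/d\mu$ is constant on these cells and $\mu^r(O\setminus O')\le\tau\theta^r/4$ for all $O\in\mathcal O$.

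For $U\in\mathcal P_{l_0}$, round $m\nu(U)$ up or down to an integer $m_U$ so that $\sum_Um_U=m$. For large $n$ we have $m_U\le\beta n\mu(U)/4$. By (11) and the law of large numbers for U-statistics, there are arbitrarily large $n$ for which the following two events hold together with positive probability.

- There is an admissible $A\subset S$ with $|A\cap U|=m_U$ for all $U\in\mathcal P_{l_0}$.
- For each $O\in\mathcal O$, at most $\tau\theta^rn^r/2$ of the $r$-tuples of sample points with distinct indices lie in $O\setminus O'$.

For fixed $n$, three further properties hold almost surely.

- Every cell containing a sample point has positive measure.
- For each $r$-tuple of sample points in $S$ with distinct indices, the conditional $\mu^r$-probability of $O\setminus O'$ given its product cell at level $l$ converges to the indicator of $O\setminus O'$ at that tuple. This is martingale convergence.
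- $\liminf_lZ_l=0$. Here $Z_l$ is the sum, over ordered $(v+1)$-tuples of distinct indices with $x_i\in S$, of the probability that pairs drawn from the measures $\mu(\cdot|\mathcal P_l(x_i))$ are separated by a common $h$. Indeed $\mathbb EZ_l\le n^{v+1}p_l$, so (12) and Fatou's lemma apply.

Fix a sample with all five properties. Take as the $U_j$ the cells $\mathcal P_l(a)$, $a\in A$, which are distinct for large $l$.

For $l\ge l_0$ we have $\bar\nu^r(O')=\nu^r(O')+O(1/m)$. Moreover,
$$
\limsup_l\bar\nu^r(O\setminus O')\le\frac\tau2\Big(\frac{\theta n}m\Big)^r+\frac{r^2}m ,
$$
where the last term accounts for tuples with a repeated cell. This proves (a) when $n$, and then $l$, is large.

Regularity gives $\lambda_n\le\tau\sqrt{t_m}$ for large $n$. Finitely many members of $\mathcal H_0$ realize all traces of $\mathcal H$ on $A$, and they are constant on each $U_j$ for large $l$. So (b) follows from (1).

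Finally, $\bar\nu^r(E)\le Z_l$, so (c) holds for arbitrarily large $l$. ∎

**Step 4: passing to the limit.** Start from $\mu(\cdot|S)$ and apply Lemma 3 repeatedly, with $\tau\to0$. After each application, record the inequalities
$$
\bar\nu(U_j)<\frac2m,\qquad \bar\nu(S\setminus U_j)<1-\frac1{2m},\qquad \bar\nu\Big(S\setminus\bigcup_jU_j\Big)<\frac1{m^2},
$$
together with (c). Each is a strict upper bound on the product measure of an open subset of $S^r$. In the next application, put all recorded sets into $\mathcal O$ and take $\tau$ smaller than every current slack. Then all recorded inequalities persist.

Since $S$ is compact, these measures have a weak limit point $\mu'$. By the portmanteau theorem, $\mu'$ satisfies every recorded inequality with $\le$ in place of $<$. Thus, for an unbounded sequence of $m$, there are cells $U_1,\dots,U_m$ that satisfy (b) with $\tau=o(1)$, and
$$
\frac1{2m}\le\mu'(U_j)\le\frac2m,\qquad \mu'\Big(\bigcup_jU_j\Big)\ge1-\frac1{m^2},\qquad (\mu')^r(E)\le\frac1{m(2m)^r}. \tag{13}
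$$

**Step 5: AdaBoost fails under $\rho_{\mu',1/3}$.** For these $m$, take the sample size $n=\lfloor m/400\rfloor$. With probability tending to one, all sample points lie in $\bigcup_jU_j$. Call a point *isolated* if no other sample point lies in its cell $U_j$. By (13) and Markov's inequality, with probability at least $3/4-o(1)$ all but $n/50$ points are isolated.

By (b) and regularity, some $u\in\mathcal F_{o(\sqrt{t_n})}$ equals $4y_i$ on the cell of each isolated $x_i$ and vanishes on the other $U_j$. On the event above,
$$
\mathcal E_D(u)\le e^{-4}+1/50<e^{-3.2}.
$$
Lemma 1(i) therefore gives $\Lambda_{t_n}\ge3$ for large $n$. Put $\hat f=f^3_{t_n}$. By (6), at most $e^{-2}n$ examples have $y_i\hat f(x_i)<1$. Since $1/3-e^{-2}-1/50>1/6$, with probability at least $3/4-o(1)$ there are at least $n/6$ isolated points with $\hat f(x_i)\le-1$.

For each isolated $x_i$, draw a fresh point $x_i'$ from $\mu'$ conditioned on its cell. Condition on the cells occupied by the sample points. By (13) and a union bound, the probability that some $h$ separates $v+1$ of the pairs $(x_i,x_i')$ is at most $(2m)^r(\mu')^r(E)\le1/m$. Outside this event, (6) gives
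$$
\sum_{i\text{ isolated}}|\hat f(x_i)-\hat f(x_i')|\le24v\sqrt{t_n}=o(n).
$$

Hence, for large $n$, with probability at least $1/2$ we have $\hat f(x_i')<0$ for at least $n/7$ of the fresh points. Given $D$, the expected number of such points is at most $2m\,\mu'(\hat f<0)$. It follows that
$$
\mathbb E\mu'(\hat f<0)\ge\frac n{28m},
$$
which is bounded away from zero. Together with (2), this proves Theorem 2(b). ∎

*Proof of Corollary 1.* Theorem 2(a) shows that 2 implies 1. Conversely, suppose that 2 fails for some $\mu$ and $\lambda_n$. Put
$$
\omega_n=\sup_{k\ge n}\sqrt{(1+\lambda_k^2)/T_k},\qquad t_n=\lceil\omega_nT_n\rceil .
$$
Since $\omega_n$ decreases to zero, $t_n$ is regular and $o(T_n)$. Also $t_n\to\infty$ and $\lambda_n^2=o(t_n)$. By Theorem 2(b), 1 fails.

For the last assertion, choose an exponent strictly between $a$ and $a^*$ and apply the corresponding part of Theorem 2. ∎

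### E. Linear classifiers

In this subsection $\mathcal H$ is the class in Theorem 3 and $\mu$ is uniform on $[0,1]^d$. The first lemma is a weighted form of Alexander's discrepancy bound [19], whose relevance to boosting was noted in [11], [12].

**Lemma 4.** *There is $c_d>0$ such that, for $n\ge2$ and with probability at least $3/4$, every round has $e_s\ge\gamma_n:=c_dn^{-(d+1)/(2d)}$, whatever the labels are.*

*Proof.* Put $z_i=w_s(i)y_i$. Add a fixed point $x_0$ at distance $\sqrt d$ from the cube, with $z_0=-\sum_{i\ge1}z_i$. For a unit vector $\omega$, the function
$$
F_\omega(b)=\sum_{i\ge0}z_i\mathbf 1\{\langle\omega,x_i\rangle\le b\}
$$
is bounded by $2e_s$ and is supported in a fixed bounded interval.

Let $\hat z(\xi)=\sum_{i\ge0}z_ie^{-\mathrm i\langle\xi,x_i\rangle}$, and fix a nonzero smooth radial function $\psi$ supported in the open unit ball. By Plancherel's theorem, both
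$$
\int_{S^{d-1}}\int_{\mathbb R}F_\omega(b)^2\,db\,d\omega
\qquad\text{and}\qquad
\int_0^\infty a^{-d}\int_{\mathbb R^d}\Big(\sum_{i\ge0}z_i\psi\Big(\frac{x-x_i}a\Big)\Big)^2dx\,da
$$
are positive constant multiples of $\int|\hat z(\xi)|^2|\xi|^{-d-1}d\xi$.

For $i\ge1$, let $a_i$ be the distance from $x_i$ to its nearest neighbor. When $a\le a_i/2$, the $i$th bump is disjoint from all the others. Comparing the two integrals therefore gives $e_s^2\ge c\sum_{i\ge1}z_i^2a_i$. Since $\sum_{i\ge1}|z_i|=1$, the Cauchy–Schwarz inequality gives
$$
e_s^2\ge\frac c{\sum_{i\ge1}a_i^{-1}} .
$$
Finally, $\mathbb P[a_i\le a]\le Cna^d$ and $d\ge2$ imply $\mathbb Ea_i^{-1}\le Cn^{1/d}$. Apply Markov's inequality. ∎

The second lemma shows that a vote with total weight $O(1/\gamma_n)$ cannot confine its negative values to narrow spikes. Rakhlin and Zhai [20] found a related obstruction for kernel interpolation.

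**Lemma 5.** *Given $C_0,\kappa,q>0$, there is $\delta>0$ such that the following holds for large $n$. Let $\lambda=C_0n^{(d+1)/(2d)}$, and let $\hat f$ be computed from $D$. Suppose that, with probability at least $1/2$, $\hat f\in\mathcal F_\lambda$ and $\hat f(x_i)\le-\kappa$ for at least $qn$ indices. Then $\mathbb E\mu(\hat f<0)\ge\delta$.*

*Proof.* Put $k=\lceil8/q\rceil$, and let $Q$ be a large constant to be chosen. Below, $C$ may depend on $d$, $k$ and $C_0$, but not on $Q$ or $n$.

Divide the cube into $N=\ell^{-d}$ cells of side $\ell=1/\lceil(Qn)^{1/d}\rceil$. For each $i$, form a group consisting of $x_i$ and $k$ fresh uniform points from its cell. Given the unordered groups, the positions of the $x_i$ in their groups are independent and uniform. List each group in lexicographic order. Let $Wf\in\mathbb R^{n(k+1)}$ be the vector of values of $f$, with the mean of each group subtracted.

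*A net for $W\mathcal F_\lambda$.* The cells that meet a given hyperplane lie in a slab of $\mu$-measure at most $C\ell$. Slabs form a VC class, and $n\ell/\log n\to\infty$. By the relative VC deviation bound, with probability tending to one every hyperplane meets the cells of at most $Cn\ell$ groups. On this event,
$$
\|Wh\|_2\le\sigma:=C\sqrt{n\ell}\qquad\text{for all }h\in\mathcal H.
$$

Halfspaces have $O(m^d)$ traces on $m$ points. By Haussler's packing lemma [21, Lemma 5.14], these traces have a cover of Hamming radius $a\le m$ and size $O((m/a)^d)$. Since $W$ is an orthogonal projection of the value vector, $W\mathcal H$ has a $2^{-j}\sigma$-net of size at most $CN4^{dj}$ for each $j\ge1$.

Use $\{0\}$ at level $0$ and all of $W\mathcal H$ at a level $J=O(\log n)$. Linking each net point to a nearest point of the previous level gives
$$
W\mathcal H\subset\mathcal T_1+\dots+\mathcal T_J,\qquad |\mathcal T_j|\le CN4^{dj},\qquad \max_{z\in\mathcal T_j}\|z\|_2\le2^{1-j}\sigma .
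$$

We apply Maurey's sampling argument at each level, as in the entropy estimates of [22]. Each point of $\operatorname{conv}\mathcal T_j$ is within $2^{1-j}\sigma/\sqrt{k_j}$ of an average of $k_j=\lceil2^{-j}n/\log^2Q\rceil$ members of $\mathcal T_j$. There are at most $(e(1+|\mathcal T_j|/k_j))^{k_j}$ such averages. Summing over the levels, we obtain a net $\mathcal N$ for $W\mathcal F_\lambda$ of radius $\tau\sqrt n$, where
$$
\tau=CQ^{-1/(2d)}\log Q,\qquad \log|\mathcal N|\le\frac{Cn}{\log Q}+O(\log^2n).
$$
This net depends only on the unordered groups. Fix $Q$ so that $4\tau^2/\kappa^2\le q/4$ and $C/\log Q\le q^2/64$.

*From sample points to fresh points.* For a fixed $z\in\mathcal N$, the coordinate of $x_i$ is the strict minimum of its group with probability at most $1/(k+1)\le q/8$. By Hoeffding's inequality, this happens in $qn/4$ or more groups with probability at most $e^{-q^2n/32}$. By a union bound, with probability tending to one it happens in fewer than $qn/4$ groups for every $z\in\mathcal N$.

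Suppose that this event and the event in the lemma both hold. Choose $z\in\mathcal N$ within $\tau\sqrt n$ of $W\hat f$. At most $qn/4$ groups contain a coordinate on which the two vectors differ by $\kappa/2$ or more. In any other group, if $\hat f(x_i)\le-\kappa$ and $\hat f\ge0$ at all the fresh points, then $z$ has its strict minimum at $x_i$. Hence at least $qn/2$ fresh points have $\hat f<0$.

Let $o(x)$ be the number of original sample points in the cell of $x$, so that $\mathbb Eo(x)^2\le2$. The expected number of fresh points with $\hat f<0$ satisfies
$$
\Big(\frac12-o(1)\Big)\frac{qn}2\le kN\,\mathbb E\int_{\{\hat f<0\}}o(x)\,d\mu(x)\le kN\sqrt{2\,\mathbb E\mu(\hat f<0)} .
$$
Since $N\le2^dQn$, the lemma follows. ∎

*Proof of Theorem 3.* Rational parameters provide $\mathcal H_0$. To check Assumption 2, note that a bounded measurable function can be approximated, boundedly and in measure, by continuous functions of compact support. These can be approximated in the same way by trigonometric polynomials, using periodization and Fejér means. Each trigonometric term is a bounded pointwise limit of step functions of one linear form, and such step functions lie in $\operatorname{span}\mathcal H$. The risk $\mathcal E$ is continuous under each of these approximations.

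Sufficiency now follows from Theorem 2(a) and (10) with $v=d$.

Suppose that $t_n$ is bounded along a subsequence. The corresponding outputs lie in one class of finite VC dimension [1]. Some finite labeled set is not realized by this class, and AdaBoost is inconsistent for the uniform distribution on that set.

Suppose finally that $t_n\ge cn^{1+1/d}$ along a subsequence. On the event of Lemma 4, (3) gives
$$
\Lambda_{t_n}\ge t_n\gamma_n^2/2\ge\Gamma:=\min\{1,cc_d^2/2\},\qquad \sum_{s<t_n}\alpha_s\le2\Lambda_{t_n}/\gamma_n .
$$
Hence $f^3_{t_n}\in\mathcal F_{6/\gamma_n}$, however large $t_n$ is. Take $\kappa$ and $q$ from Lemma 2, and use $\rho_{\mu,p}$ with $p=(1-q)/2$. Then $f^3_{t_n}$ satisfies the hypothesis of Lemma 5 for all large $n$ in the subsequence. By (2), $\mathbb E\operatorname{exc}(f_{t_n})\ge q\delta$. ∎

*Proof of Corollary 2.* The first assertion follows from Sauer's lemma, (10) and Theorem 2(a). It covers every diverging schedule with $t_n\le n^{1+o(1)}$. Any other diverging schedule exceeds $n^{1+1/d}$ infinitely often for some $d\ge2$. Theorem 3 rules out these schedules, as well as those that do not diverge. ∎

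## V. Conclusion

AdaBoost can safely be run until votes of total weight about $\sqrt t$ shatter a constant fraction of the sample. In its worst-case form, this criterion is exact for uniform consistency with any base class. In its random-sample form, it determines the threshold for universal consistency of every VC class in the subquadratic range. For linear classifiers the threshold is $n^{1+1/d}$, and no later stopping time restores consistency. For general VC classes, universal consistency within a constant factor of the threshold, and a converse for schedules that are not $o(n^2)$, remain open.
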